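# THE EVALUATION COMPLEXITY OF MULTIPLE-SETS SPLIT MONOTONE VARIATIONAL INCLUSIONS IN $\mathbb R^d$ WITH MANY OPERATORS AND HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the operator evaluations needed to solve a consistent multiple-sets split monotone variational inclusion problem with $m\ge2$ inclusions, an unknown in $\mathbb R^d$ and a linear coupling operator $F$. Given a ball of radius $R$ containing a solution, our deterministic algorithm makes every residual at most $\varepsilon\le R$ after
$$O(md^2\log^2m+d^4\ell\log m)$$
evaluations, where $\ell=\log(8\max\{1,\|F\|\}R/\varepsilon)$. It does not use $\|F\|$. Unlike in the cutting-plane bound $O(md\ell)$, the factor $\ell$ does not multiply $m$.

We also show that the factor $d^2$ is necessary up to logarithms. If $d\ge7$, $\|F\|\le1$ and $m^{-m/d^2}\le\varepsilon/R\le m^{-d^2}$, the deterministic complexity is $md^2$ and the randomized complexity is $md$, up to powers of $\log m$. The lower bounds hold already for projections onto convex sets. Only evaluations are counted, not arithmetic.

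**MSC:** 47H05; 47J25; 52A35; 90C60.

**keywords:** Multiple-sets split monotone variational inclusion, oracle complexity, cutting planes, Helly's theorem.

## 1 Introduction

The Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [4] asks for
$$x\in\bigcap_{i=1}^NC_i\quad\text{with}\quad Fx\in\bigcap_{j=1}^MQ_j,\tag{1}$$
where the sets are closed and convex and $F$ is linear. Moudafi [15] replaced the two sets of the case $N=M=1$ by monotone inclusions. Abass [1] combined the two models into the Multiple-Sets Split Monotone Variational Inclusion Problem (MSSMVIP): find $x\in H_1$ with
$$0\in(A_i+f_i)x\quad(i\le N),\qquad 0\in(B_j+g_j)Fx\quad(j\le M).\tag{2}$$
Here $F:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $A_i,B_j$ are maximal monotone, and $f_i,g_j$ are inverse strongly monotone. We write $\Omega$ for the solution set and $m=N+M$.

**Remark 1.** If $A_i,B_j$ are normal cones and $f_i=g_j=0$, then (2) is (1) and the resolvents are metric projections.

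The Halpern method of [1] does not need $\|F\|$. It evaluates all $m$ operators in each iteration, and no rate is given. We ask how often each operator must be evaluated when $H_1=\mathbb R^d$, as in [4], and the required accuracy $\varepsilon$ is high.

The centre of gravity method of Levin and Newman (see [16]) needs $O(d\log(1/\varepsilon))$ cuts. Finding each cut by a full scan gives $O(md\log(1/\varepsilon))$ evaluations. This is the best published deterministic bound that we know at high accuracy.

Clarkson's reweighting method [6] avoids repeated scans by random sampling; see [18] for its use in distributed linear programming. Its derandomization [5] needs structural access to the constraints, which an evaluation oracle does not provide. On the line, Gao et al. [10] find the largest of $m$ numbers from a finite set $U$ with $O(m+\log|U|)$ unary tests. Dimension-free bounds, with powers of $1/\varepsilon$, are known for sums and maxima of convex functions [19, 3] and for sums of monotone operators [20].

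**Remark 2.** Our contributions, for consistent problems with $H_1=\mathbb R^d$, are the following.

1. A deterministic algorithm uses $O(d^2\log^2m)$ evaluations per operator on average, plus an accuracy term that depends on $m$ only through $\log m$ (Theorem 1).
2. For $d\ge4$, unit radius and $\varepsilon\le m^{-40}$, every deterministic algorithm needs at least a constant times $m\min\{d^2/\log d,\ \log(1/\varepsilon)/\log m\}$ evaluations, even for (1) with exact projections (Theorem 2).
3. In the range stated in the abstract, these bounds agree up to logarithms, and randomization saves a factor $d$, again up to logarithms (Corollary 2).

The bounds need not match outside that range, and we do not claim that the power $d^4$ is optimal. The algorithm uses exact centroids and a table that depends only on $m$ and $d$. We prove that this table exists but do not construct it explicitly.

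When $m$ is large, the algorithm tests only small overlapping groups of operators at a common point. It then chooses a point lying in the convex hull of the accepted points of every operator. The key geometric fact is that any $t\ge2$ points of $\mathbb R^d$ have a centre that lies, with high probability, in the hull of $O(d\log t)$ random ones among them. The estimate through halfspace depth [12] would require order $d^2$ points.

## 2 Preliminaries

Logarithms are natural unless a base is shown, $y_+=\max\{y,0\}$, and all implied constants are absolute. Throughout, $n=d+1$.

A map $f$ is $\alpha$-inverse strongly monotone if $\langle fx-fy,x-y\rangle\ge\alpha\|fx-fy\|^2$ for all $x,y$. The resolvent of a maximal monotone operator $A$ is $J_\lambda^A=(I+\lambda A)^{-1}$.

**Lemma 1.** [2] *Let $A$ be maximal monotone, let $f$ be $\alpha$-inverse strongly monotone and let $0<\lambda\le2\alpha$. Then $E=I-J_\lambda^A(I-\lambda f)$ has the same zeros as $A+f$, and $\langle Ex-Ey,x-y\rangle\ge\frac12\|Ex-Ey\|^2$.*

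**Definition 1.** For $i\le N$ and $j\le M$ put
$$r_i(x)=x-J_\lambda^{A_i}(I-\lambda f_i)x,\qquad h_i(x)=r_i(x),$$
$$r_{N+j}(x)=Fx-J_\lambda^{B_j}(I-\lambda g_j)Fx,\qquad h_{N+j}(x)=F^*r_{N+j}(x).$$
An *evaluation* takes an index $k\le m$ and a point $x$, and returns $r_k(x)$ and $h_k(x)$. An *$\varepsilon$-solution* is a point $x$ with $\|r_k(x)\|\le\varepsilon$ for all $k$. An algorithm learns about the operators only through evaluations. All other computation is free.

By Lemma 1, $\Omega$ is the set of common zeros of the $r_k$, and
$$\langle h_k(x)-h_k(y),x-y\rangle\ge\tfrac12\|r_k(x)-r_k(y)\|^2.\tag{3}$$

**Lemma 2.** (Grünbaum [11]) *A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Lemma 3.** (Helly; see [14]) *Finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.*

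The next lemma is symmetrization followed by the contraction inequality [13, Theorem 4.12 and (4.20)].

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_D$ be independent, identically distributed random vectors taking finitely many values. Let $\xi_1,\dots,\xi_D$ be independent uniform signs, independent of the $\zeta_j$. For every nonempty bounded set $\mathcal A$ and every $\tau>0$,*
$$\mathbb E\exp\Big(\tau\sup_{a\in\mathcal A}\sum_j\big(\mathbb E\langle a,\zeta_1\rangle_+-\langle a,\zeta_j\rangle_+\big)\Big)\le\mathbb E\exp\Big(2\tau\sup_{a\in\mathcal A}\sum_j\xi_j\langle a,\zeta_j\rangle\Big).$$

The following rescaling is due to Cohen et al. [7] and is related to Forster's transform [9]. We include a proof.

**Lemma 5.** *For $v_1,\dots,v_t\in\mathbb R^n$ there are $q_s\in[0,1]$, not all zero, such that*
$$q_sv_sv_s^{\mathsf T}\preceq2nG\quad(s\le t),\qquad\text{where }G=\frac1t\sum_sq_sv_sv_s^{\mathsf T}.$$

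**Proof.** For $\delta>0$, consider
$$\log\det\Big(\delta I+\sum_se^{\theta_s}v_sv_s^{\mathsf T}\Big)-\frac{2n}t\sum_s\theta_s$$
on $(-\infty,0]^t$. This function is continuous and coercive, so it has a minimizer $\theta$. Put $q_s=e^{\theta_s}$, let $W$ be the matrix inside the determinant, and let $l_s=q_sv_s^{\mathsf T}W^{-1}v_s$.

Optimality gives $l_s\le2n/t$, with equality when $\theta_s<0$. Since $\sum_sl_s\le n$, some $q_s$ equals $1$. The bound on $l_s$ says that $q_sv_sv_s^{\mathsf T}\preceq(2n/t)W$. Now let $\delta\to0$ along a sequence for which $(q_s)$ converges. ∎

## 3 Main Results

We first state the assumptions and the algorithm, and then prove the complexity bounds.

**Assumption 1.**

1. $H_1=\mathbb R^d$, $H_2$ is any real Hilbert space, $F$ is bounded and linear, and $m\ge2$.
2. $A_i,B_j$ are maximal monotone, $f_i,g_j$ are $\alpha$-inverse strongly monotone, and $0<\lambda\le2\alpha$.
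3. A closed ball $X$ of radius $R$ with $X\cap\Omega\ne\emptyset$ is given, and $0<\varepsilon\le R$.

Put $\kappa=\max\{1,\|F\|\}$ and $\ell=\log(8\kappa R/\varepsilon)$. These numbers occur only in the analysis. We say that operator $k$ *accepts* $x$ if
$$\|r_k(x)\|\le\frac\varepsilon2\quad\text{and}\quad\|h_k(x)\|\le\frac{\varepsilon^2}{16R},\tag{4}$$
and that it *rejects* $x$ otherwise.

**Definition 2.** For $m\ge4n^2$ let
$$t=\lfloor m/(4n^2)\rfloor,\qquad D=\lceil2048\,n\log m\rceil.$$
A table of $2m$ lists, each belonging to $\{1,\dots,t\}^D$, is *admissible* if:

(a) each $s\le t$ occurs in at most $32n^2D$ lists;

(b) for all $x_1,\dots,x_t\in\mathbb R^d$ there is a point $z$ that lies in $\operatorname{conv}\{x_s:s\text{ occurs in }\sigma\}$ for all but at most $m/(4n)$ of the lists $\sigma$.

Lemma 8 shows that admissible tables exist.

**Algorithm 1. Cutting planes on overlapping groups of operators.**

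Start with $K=X$, sets $Y_k=\emptyset$ and weights $\pi_k=1$. Write $\Pi=\sum_k\pi_k$ for the current total weight.

*Subroutine* Agree$(\mathcal I)$. Evaluate the operators $k\in\mathcal I$ in turn at the centroid $x$ of $K$. At the first rejection, make the *cut*
$$K:=K\cap\{y:\langle h_k(x),y-x\rangle\le0\}$$
and restart the subroutine. If all accept, add $x$ to $Y_k$ for each $k\in\mathcal I$ and return $x$. The set $K$ is shared by all calls.

**Step 1:** If $m<4n^2$, output Agree$(\{1,\dots,m\})$ and stop. Otherwise fix an admissible table and perform $P=\lceil2n\log_2m\rceil$ rounds of Steps 2–4.

**Step 2:** Assign $\lceil m\pi_k/\Pi\rceil$ lists to operator $k$, using no list twice. At most $2m$ lists are needed.

**Step 3:** For $s=1,\dots,t$, let $\mathcal I_s$ be the set of operators that own a list containing $s$, and compute $x_s=\text{Agree}(\mathcal I_s)$.

**Step 4:** Choose $z$ as in Definition 2(b). Double $\pi_k$ for every $k$ with $z\notin\operatorname{conv}Y_k$.

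**Step 5:** After the last round, output a point of $\bigcap_k\operatorname{conv}Y_k$.

**Lemma 6.** *Under Assumption 1:*

(i) *at most $5d\ell$ cuts are made;*

(ii) *$\|r_k(x)\|\le\varepsilon$ for every $x\in\operatorname{conv}Y_k$.*

**Proof.** (i) Fix $p\in X\cap\Omega$ and put $\rho=\varepsilon^2/(32\kappa^2R)$. Suppose that $k$ rejects $x$, and write $r=r_k(x)$ and $h=h_k(x)$. Then $r\ne0$, and (3) gives $\langle h,x-p\rangle\ge\|r\|^2/2$. In particular $h\ne0$. Since $\|h\|\le\kappa\|r\|$ and (4) fails,
$$\frac{\|r\|^2}{2\|h\|}\ge\max\Big\{\frac{\|r\|}{2\kappa},\frac{\|h\|}{2\kappa^2}\Big\}\ge\rho.$$
So no cut removes a point within distance $\rho$ of $p$.

Consequently $K$ always contains $p+\frac\rho{2R}(X-p)$, which has volume $e^{-2d\ell}\operatorname{vol}X$. By Lemma 2, the number $\Lambda$ of cuts satisfies $(1-1/e)^\Lambda\ge e^{-2d\ell}$. Hence $\Lambda\le5d\ell$.

(ii) Write $x=\sum_sc_sy_s$ as a convex combination of points of $Y_k\subset X$. By (3) and (4),
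$$\frac12\sum_sc_s\|r_k(y_s)-r_k(x)\|^2\le\sum_sc_s\langle h_k(y_s)-h_k(x),y_s-x\rangle=\sum_sc_s\langle h_k(y_s),y_s-x\rangle\le\frac{\varepsilon^2}8.$$
Thus $\|r_k(y_s)-r_k(x)\|\le\varepsilon/2$ for some $s$, and (4) gives the claim. ∎

The next lemma is the weight argument of Clarkson [6], combined with Helly's theorem.

**Lemma 7.** *Let $Z_1,\dots,Z_m\subset\mathbb R^d$ be convex sets with initial weights $1$. Suppose that in each of $P=\lceil2n\log_2m\rceil$ rounds we double the weights on an index set $J$, where*

- *$J$ carries at most a fraction $1/(4n)$ of the current total weight;*
- *the sets $Z_k$ with $k\notin J$ have a common point.*

*Then $\bigcap_kZ_k\ne\emptyset$.*

**Proof.** If an index belongs to $J$ in $\phi$ rounds, then $2^\phi\le m(1+\frac1{4n})^P$. Hence
$$\phi\le\log_2m+\frac P{4n\log2}<\frac Pn.$$
So for any $n$ or fewer indices there is a round in which none of them belongs to $J$. Their sets have a common point, and Lemma 3 applies. ∎

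**Lemma 8.** *An admissible table exists whenever $m\ge4n^2$.*

**Proof.** The sampling estimate in Part 2 follows the technique of $\ell_1$ subspace embeddings [17, 8].

For $1\le\nu\le n$, let $\mathcal W_\nu$ consist of all $w=(w_1,\dots,w_t)\in(\mathbb R^\nu)^t$ such that
$$\frac1t\sum_sw_sw_s^{\mathsf T}=I,\qquad\|w_s\|^2\le2n\quad(s\le t).$$
For such $w$, put $\|a\|_w=\frac1t\sum_s|\langle a,w_s\rangle|$. Since $\|a\|^2=\frac1t\sum_s\langle a,w_s\rangle^2$, we have
$$\|a\|\le\sqrt{2n}\,\|a\|_w.\tag{5}$$
For a list $\sigma=(\sigma_1,\dots,\sigma_D)$ define
$$\Delta(w,\sigma)=\sup_{\|a\|_w=1}\Big[\frac1t\sum_s\langle a,w_s\rangle_+-\frac1D\sum_j\langle a,w_{\sigma_j}\rangle_+\Big].$$

*Part 1: the centre.* Given $x_1,\dots,x_t\in\mathbb R^d$, apply Lemma 5 to $v_s=(x_s,1)$. Identify the range of $G$ with $\mathbb R^\nu$, and put
$$w_s=G^{-1/2}\sqrt{q_s}\,v_s,\qquad z=\frac{\sum_s\sqrt{q_s}\,x_s}{\sum_s\sqrt{q_s}}.$$
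Then $w\in\mathcal W_\nu$. We claim that
$$\Delta(w,\sigma)\le\tfrac12\quad\Longrightarrow\quad z\in\operatorname{conv}\{x_{\sigma_1},\dots,x_{\sigma_D}\}.\tag{6}$$

Let $\bar w=\frac1t\sum_sw_s$. If $\bar w$ is outside the convex cone generated by the $w_{\sigma_j}$, there is $a$ with $\|a\|_w=1$, $\langle a,\bar w\rangle>0$ and $\langle a,w_{\sigma_j}\rangle\le0$ for all $j$. Then
$$\Delta(w,\sigma)\ge\frac1t\sum_s\langle a,w_s\rangle_+=\frac{1+\langle a,\bar w\rangle}2>\frac12.$$
So under the hypothesis of (6), $\bar w$ is a nonnegative combination of the $w_{\sigma_j}$. Apply $G^{1/2}$ and divide by the last coordinate. This proves (6).

*Part 2: one random list.* Fix $w\in\mathcal W_\nu$ and choose $\sigma$ uniformly. The identity $a=\frac1t\sum_s\langle a,w_s\rangle w_s$ gives
$$\sup_{\|a\|_w=1}\sum_j\xi_j\langle a,w_{\sigma_j}\rangle\le\max_s\Big|\sum_j\xi_j\langle w_s,w_{\sigma_j}\rangle\Big|.$$
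For fixed $s$, the summands on the right are independent and centred. They are bounded in absolute value by $2n$ and have variance $\|w_s\|^2\le2n$.

Take $\tau=1/(64n)$ and use $e^y\le1+y+y^2$ for $|y|\le1$. Lemma 4 yields
$$\mathbb Ee^{\tau D\Delta(w,\sigma)}\le2t\,e^{8n\tau^2D}.$$
By Markov's inequality,
$$\mathbb P\{\Delta(w,\sigma)\ge\tfrac14\}\le2t\,e^{-D/(512n)}\le2t\,m^{-4}.\tag{7}$$

*Part 3: a finite net.* Let $\eta=1/(10\sqrt{2n})$. Suppose that $w,w'\in\mathcal W_\nu$ satisfy $\max_s\|w_s-w'_s\|\le\eta$ and $\Delta(w',\sigma)<1/4$. By (5), for $\|a\|_w=1$ the bracket defining $\Delta(w,\sigma)$ is at most
$$\tfrac14\|a\|_{w'}+2\eta\|a\|\le\tfrac14+\tfrac94\eta\|a\|\le\tfrac14+\tfrac9{40}<\tfrac12.\tag{8}$$

In the norm $\max_s\|w_s\|$, the set $\mathcal W_\nu$ lies in a ball of radius $\sqrt{2n}$ in a space of dimension $\nu t$. By volume comparison, a maximal $\eta$-separated subset has at most $(1+40n)^{\nu t}$ elements. Let $\mathcal N$ be the union of these nets over $\nu$. Then $|\mathcal N|\le n(41n)^{nt}$.

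*Part 4: the table.* Choose $2m$ lists independently and uniformly. Let $b_0=\lceil m/(4n)\rceil$, so that $b_0\ge nt$. For fixed $w\in\mathcal N$, (7) shows that at least $b_0$ lists have $\Delta(w,\sigma)\ge1/4$ with probability at most
$$(4mt\,m^{-4})^{b_0}\le(nm)^{-2nt}.$$
Since $n\ge2$ and $m\ge16$, the probability that this happens for some $w\in\mathcal N$ is at most
$$n\Big(\frac{41}{nm^2}\Big)^{nt}\le n10^{-n}<\frac14.$$
Outside this event, (6) and (8) give property (b) for all configurations at once.

The number of entries equal to a given $s$ is binomial with mean $\mu=2mD/t\in[8n^2D,16n^2D]$. By Chernoff's bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}\le m^{-4}$. So (a) fails with probability less than $1/4$, and an admissible table exists. ∎

**Theorem 1.** *Suppose that Assumption 1 holds. Then Algorithm 1, which is deterministic and does not use $\|F\|$, outputs an $\varepsilon$-solution of (2) after*
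$$O\big(md^2\log^2m+d^4\ell\log m\big)$$
*evaluations.*

**Proof.** If $m<4n^2$, all operators accept the output. By Lemma 6(i), the cost is at most $m(5d\ell+1)=O(d^3\ell)$.

Let $m\ge4n^2$, and let $J$ be the set of indices whose weights are doubled in some round. Operator $k$ has accepted $x_s$ for every $s$ in each list that it owns. So if $k\in J$, all its lists are exceptional in Definition 2(b). Therefore
$$\sum_{k\in J}\frac{m\pi_k}\Pi\le\frac m{4n}.$$
Lemma 7, applied to the final hulls $\operatorname{conv}Y_k$, shows that Step 5 can be carried out. By Lemma 6(ii), the output is an $\varepsilon$-solution.

In each round, the scans that end without a rejection cost $\sum_s|\mathcal I_s|\le2mD$ evaluations. Every other scan ends in a cut and costs at most $32n^2D$ evaluations, by Definition 2(a). By Lemma 6(i), the total is at most
$$2mDP+160\,dn^2D\ell,$$
which is the stated bound. ∎

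**Corollary 1.** *Let the $m\ge2$ sets in (1), with $x\in\mathbb R^d$, be given by oracles that either confirm membership or return a strictly separating hyperplane. Suppose that the solution set contains a ball of radius $\varepsilon$ inside $X$. Then an exact solution can be found deterministically within the bound of Theorem 1, with $\ell=\log(8R/\varepsilon)$.*

**Proof.** Let acceptance mean membership. Use the separating normal, or its image under $F^*$, as $h_k(x)$. This vector is nonzero because a solution exists. Every cut keeps the ball, so Lemma 6(i) remains true. By convexity, every point of $\operatorname{conv}Y_k$ satisfies constraint $k$. The proof of Theorem 1 now applies. ∎

For comparison, we record what Clarkson's sampling gives.

**Proposition 1.** *Under Assumption 1, a randomized algorithm always outputs an $\varepsilon$-solution and uses $O(md\log m+d^2\ell\log m)$ evaluations in expectation.*

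**Proof.** Let $q=\lceil4n\log m\rceil$. If $m\le q$, use Agree$(\{1,\dots,m\})$. Otherwise repeat the following trial at the centroid $x$ of $K$.

Evaluate $q$ independent indices drawn with probabilities $\pi_k/\Pi$. If one rejects, make a cut and end the trial. If none does, evaluate all operators at $x$ and let $J$ be the set of those that reject.

- If $J$ has weight greater than $\Pi/(4n)$, make one cut.
- Otherwise complete a round: add $x$ to $Y_k$ for $k\notin J$ and double the weights on $J$.

After $P$ rounds, Lemmas 6 and 7 provide an $\varepsilon$-solution. There are at most $5d\ell+P$ trials. In each, a full scan that does not complete a round has conditional probability at most $(1-\frac1{4n})^q\le1/m$. So the expected cost is at most $(5d\ell+P)(q+1)+mP$. Since $q<m$, the bound follows. ∎

**Theorem 2.** *Consider instances of (2) with $H_1=H_2=\mathbb R^d$, $F=I$ and $f_i=g_j=0$, whose $m\ge2$ resolvents are projections onto compact convex sets with a common point in $X$. There is an absolute constant $c>0$ with the following properties.*

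(i) *If $d\ge4$ and $\varepsilon/R\le m^{-40}$, every deterministic algorithm that finds an $\varepsilon$-solution of each instance needs, on some instance, at least*
$$c\,m\min\Big\{\frac{d^2}{\log d},\ \frac{\log(R/\varepsilon)}{\log m}\Big\}$$
*evaluations.*

(ii) *If $d\ge2$, $m\ge\max\{12,d\}$ and $\varepsilon/R\le m^{-3d}$, every randomized algorithm that succeeds with probability at least $2/3$ on each instance needs, on some instance, at least $c\,md$ evaluations in expectation.*

The proof occupies Section 4. Substituting the range below into Theorem 1, Proposition 1 and Theorem 2 gives our main conclusion.

**Corollary 2.** *Let $d\ge7$, $m\ge d^4$ and $m^{-m/d^2}\le\varepsilon/R\le m^{-d^2}$. Over instances satisfying Assumption 1 with $\|F\|\le1$, the optimal worst-case deterministic and expected randomized numbers of evaluations satisfy*
$$c\,\frac{md^2}{\log d}\le Q_{\rm det}\le C\,md^2\log^2m,\qquad c\,md\le Q_{\rm rand}\le C\,md\log^2m,$$
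*with absolute constants $c,C>0$.*

## 4 Worst-Case Examples

By translation and scaling, let $X$ be the unit ball. Denote the $m$ sets by $C_1,\dots,C_m$. An evaluation $(i,x)$ is equivalent to learning the projection $P_{C_i}x$, and an $\varepsilon$-solution is a point within distance $\varepsilon$ of every $C_i$.

### Example 1 (proof of Theorem 2(i))

We use a resisting oracle [16]. As in Woodworth and Srebro [19], time is divided into slots in which at least half of the operators are not evaluated. The new feature is that dimensions are reused: a stage of $b$ slots uses up only $O(\log b)$ of them.

Fix integers $b,S\ge1$ with
$$2b+S(\lfloor\log_2b\rfloor+1)\le d,\qquad\varepsilon\le m^{-40bS}.\tag{9}$$
We show that $bS\lfloor m/2\rfloor$ evaluations do not suffice. Put
$$k=\min\{m,\lfloor\log_2b\rfloor+1\},\quad\beta=m^{-2},\quad\omega=\frac\beta{20k},\quad\theta=\omega^{b+1},\quad\gamma=\frac\theta{\sqrt{b+1}}.$$
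Divide the evaluations into $S$ *stages*. Each stage has $b$ *slots* of $\lfloor m/2\rfloor$ evaluations. If the algorithm stops early, append arbitrary evaluations.

**The answers.** We maintain a shrinking nonempty compact convex set $K$ and finite sets $G_i$, initially empty. The answer to $(i,x)$ is the projection of $x$ onto $\operatorname{conv}(G_i\cup K)$. This projection is a convex combination of points of $G_i$ and one point $z\in K$. We add $z$ to $G_i$ and call it a *generator* of $i$.

At the end we choose $p$ in the final $K$ and set
$$C_i=\operatorname{conv}(G_i\cup\{p\}).$$
This set contains every answer given for $i$. It is also contained in every set used to compute those answers, since $p$ and all later generators lie in the $K$ of that time. Hence all answers are true projections onto $C_i$. All the $C_i$ contain $p$.

**One stage.** Stage $s$ starts with a ball $\mathcal B_s$ of radius $\rho_s=\gamma^{s-1}$ in an affine subspace of dimension $d_s\ge d-(s-1)k\ge2b$. We take $\mathcal B_1=X$.

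Choose scaled orthonormal coordinates
$$z=(z_1,\dots,z_b,z')\in(\mathbb R^2)^b\times\mathbb R^{d_s-2b}$$
in which $\mathcal B_s$ has centre $0$ and radius $\sqrt{b+1}$. At the start of the stage let
$$K=\{z:\|z_t\|\le1\ (t\le b),\ \|z'\|\le1\}\subset\mathcal B_s.$$

Slot $t$ records at most $m/2$ generators. So some unit vector $u_t\in\mathbb R^2$ makes an angle of at least $\pi/m$ with each of their nonzero components $z_t$. These generators satisfy $\langle u_t,z_t\rangle\le\cos(\pi/m)\le1-2\beta$. Put
$$p_t=(1-\beta)u_t,\qquad\psi_t(z)=\langle u_t,p_t-z_t\rangle.$$
At the end of slot $t$, intersect $K$ with $\{z:\|z_t-p_t\|\le\theta\}$. This small disc lies inside the unit disc because $\theta\le\beta$.

A generator $z$ recorded in slot $t$ satisfies $|\psi_{t'}(z)|\le\theta$ for $t'<t$ and $|\psi_{t'}(z)|\le2$ for $t'>t$. Thus
$$\psi_t(z)\ge\beta,\qquad\sum_{t'\ne t}\omega^{t'}|\psi_{t'}(z)|\le\theta+4\omega^{t+1}\le5\omega^{t+1}=\frac{\beta\omega^t}{4k}.\tag{10}$$

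At the end of the stage, choose indices $i_1,\dots,i_k$, not necessarily distinct, such that in each slot at least one of them was not evaluated. If $k=m$, take all indices. Otherwise $k$ independent uniform indices fail to have this property with probability at most $b2^{-k}<1$.

Define affine functions
$$a_j=\sum_{t=1}^bc_{jt}\,\omega^t\psi_t,\qquad c_{jt}=\begin{cases}-1/(2k)&\text{if }i_j\text{ was evaluated in slot }t,\\1&\text{otherwise.}\end{cases}$$
They are $1$-Lipschitz and vanish at $\bar p=(p_1,\dots,p_b,0)$. Also $\sum_jc_{jt}\ge1/2$ for every $t$.

By (10), a generator $z$ of $i_j$ from slot $t$ satisfies
$$a_j(z)\le-\frac{\beta\omega^t}{2k}+\frac{\beta\omega^t}{4k}\le0.$$
Again by (10), every generator $z$ from slot $t$ satisfies
$$\sum_ja_j(z)\ge\frac{\beta\omega^t}2-\frac{\beta\omega^t}4\ge\theta.$$

Within the current affine subspace, define
$$\mathcal B_{s+1}=\{z:\|z-\bar p\|\le\theta,\ a_1(z)=\dots=a_k(z)=0\}.$$
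This ball lies in $K$ and has dimension at least $d_s-k$. Its radius in the original units is $\gamma\rho_s$. Replace $K$ by $\mathcal B_{s+1}$.

Return to the original units by multiplying each $a_j$ by $\rho_s/\sqrt{b+1}$. Extend it to $\mathbb R^d$ through the orthogonal projection onto the affine subspace. We obtain $1$-Lipschitz affine functions with three properties:

- **(P1)** $a_j\le0$ at the generators of $i_j$ from stage $s$;
- **(P2)** $\sum_ja_j\ge\gamma\rho_s$ at all generators from stage $s$;
- **(P3)** every $a_j$ vanishes on $\mathcal B_{s+1}$, and hence at all later generators.

**The output fails.** Let $\hat x$ be the output. By (9), the ball $\mathcal B_{S+1}$ has positive dimension. So we can choose $p\in\mathcal B_{S+1}$ with $\|\hat x-p\|\ge\gamma^S$.

Suppose that for every $i$ some $y_i\in C_i$ satisfies $\|y_i-\hat x\|\le\varepsilon$. Write $y_i$ as a convex combination of $p$ and the generators of $i$. Let $\mu_{i,s}$ be $\rho_s$ times the total coefficient of the generators from stage $s$. Put
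$$V_0=\varepsilon,\qquad V_s=\varepsilon+\max_i\sum_{s'\le s}\mu_{i,s'}.$$

Consider the functions $a_j$ of stage $s$. A generator $z$ from a stage $s'<s$ lies in $\mathcal B_{s'}$, as does $p$. Since $a_j(p)=0$, we have $|a_j(z)|\le2\rho_{s'}$. With (P1) and (P3), this gives $a_j(y_{i_j})\le2(V_{s-1}-\varepsilon)$. As $\|y_i-y_{i_j}\|\le2\varepsilon$, it follows that
$$\sum_ja_j(y_i)\le2kV_{s-1}\quad\text{for every }i.$$
On the other hand, (P2), (P3) and the same bound on earlier generators give
$$\sum_ja_j(y_i)\ge\gamma\mu_{i,s}-2kV_{s-1}.$$
Therefore $\mu_{i,s}\le4kV_{s-1}/\gamma$, and so $V_s\le(5k/\gamma)V_{s-1}$. Consequently
$$\gamma^S\le\|\hat x-p\|\le\varepsilon+2\sum_s\mu_{1,s}\le2V_S\le2(5k/\gamma)^S\varepsilon.\tag{11}$$

Now $1/\omega\le20m^3\le m^8$ and $5k(b+1)\le m^{b+4}$. Hence
$$5k/\gamma^2\le m^{17b+20}\le m^{37b}.$$
So (11) gives $1\le2m^{37bS}\varepsilon$, which contradicts (9). Thus $\hat x$ is not an $\varepsilon$-solution.

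**Choice of parameters.** Put
$$b_1=\lfloor d/4\rfloor,\qquad S_1=\Big\lfloor\frac d{2(\lfloor\log_2b_1\rfloor+1)}\Big\rfloor,\qquad T=\Big\lfloor\frac{\log(1/\varepsilon)}{40\log m}\Big\rfloor.$$
All three are at least $1$, and $b_1S_1\ge d^2/(32\log_2d)$. Take $b=\min\{b_1,T\}$ and $S=\min\{S_1,\lfloor T/b\rfloor\}$. Then (9) holds and $bS\ge\min\{b_1S_1,T/2\}$. This proves Theorem 2(i). ∎

### Example 2 (proof of Theorem 2(ii))

Following an idea of Carmon et al. [3], we hide each link of a chain in one random operator.

Let $b=\lfloor d/2\rfloor$, $\beta=m^{-2}$ and $\omega=\beta/2$. Enlarge all lengths by $\sqrt b$. Then $X$ contains the product $Z$ of $b$ unit discs, and the tolerance is $\varepsilon'=\varepsilon\sqrt b$.

Choose $u_1,\dots,u_b$ independently and uniformly from $m$ equally spaced unit vectors in the plane. Independently choose a uniform sequence of distinct indices $i_1,\dots,i_b$. Put $\psi_t(z)=1-\langle u_t,z_t\rangle$, which lies in $[0,2]$ on $Z$, and set
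$$C_{i_t}=\Big\{z\in Z:\omega^t\psi_t(z)\le\sum_{s<t}\omega^s\psi_s(z)\Big\}.$$
All other sets equal $Z$. Every set contains $(u_1,\dots,u_b)$.

If $\hat x$ is within $\varepsilon'$ of every set, then so is $z=P_Z\hat x$. The constraint functions are $1$-Lipschitz, so induction gives $\omega^t\psi_t(z)\le2^{t-1}\varepsilon'$. Since $\varepsilon\le m^{-3d}\le m^{-3b-3}$, we obtain
$$\psi_t(P_Z\hat x)<\beta\quad\text{for all }t.\tag{12}$$

Treat the output as one last query, and divide the run into phases $1,\dots,b$. Phase $t$ ends at the first query $(i,x)$ with $i=i_t$ or $\psi_t(P_Zx)<\beta$. We then reveal $(u_t,i_t)$ and pass the same query, still unanswered, to the next phase. By (12), a successful run completes all phases.

Consider a query that does not end phase $t$. Then $\psi_t(P_Zx)\ge\beta$, so $P_Zx\in C_{i_{t'}}$ for every $t'>t$. The answer is therefore $P_Zx$, unless the queried set has already been revealed.

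It follows that, given the random seed and the revealed pairs, the queries of phase $t$ follow a fixed sequence until the phase ends. Under this conditioning, $u_t$ is uniform on $m$ directions and $i_t$ is uniform on at least $m/2$ indices. A given point of $Z$ satisfies $\psi_t<\beta$ for at most one value of $u_t$.

Let $q=\lfloor m/12\rfloor$, and call a phase *short* if it ends within its first $q$ queries. Each phase is short with probability at most $3q/m\le1/4$. By Markov's inequality, more than $b/2$ phases are short with probability at most $1/2$.

So with probability at least $1/6$, the run succeeds and at least $b/2$ phases are not short. Each such phase contains at least $q$ answered evaluations. The expected cost over the random instance is therefore at least $bq/12$, and some instance has at least this expected cost. This proves Theorem 2(ii). ∎
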